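\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\F{\mathbb F}\def\D{\mathbb D}
\def\E{\mathbb E}\def\PP{\mathbb P}
\def\cC{\mathcal C}\def\cS{\mathcal S}\def\cR{\mathcal R}
\def\bF{\mathbf F}\def\bi{\mathbf i}
\def\e{\epsilon}\def\va{\varepsilon}\def\ga{\gamma}\def\Ga{\Gamma}
\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sampling discretization versus linear recovery\\ in integral norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomially many point values suffice to discretize the $L_p$ norm on an
$n$-dimensional subspace. We show that for $1<p<\infty$, $p\ne2$, they need not
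suffice to recover its elements by a stable linear formula. For large $n$ there
are spaces spanned by $n$ Walsh functions for which every linear recovery formula
with at most $\exp(n^c)$ nodes has norm at least $n^c$, where $c=c(p)>0$. For
$p>2$ the same holds for all operators from $\cC$ to $L_p$ of rank at most
$\exp(n^c)$ that fix the space, and for $p\ge p(\e)$ the rank may be raised to
$\exp(n^{1-\e})$. For $p>2$ we deduce the exact worst-case order of linear
sampling recovery on classes whose Kolmogorov widths in the uniform norm decay
logarithmically. Widths $(\log n)^{-\alpha}$ give the error
$(\log\log m)^{-\alpha}$ with $m$ samples, while nonlinear algorithms achieve
$(\log m)^{-\alpha}$. The bound for operators of rank at most $\exp(n^c)$ extends
to every real Banach space that fails type $2-\e$ or cotype $2+\e$ for some $\e>0$.
\end{abstract}

{\it Keywords and phrases}: Sampling discretization, linear recovery, frame,
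Dirichlet kernel, uniform approximation property.

{\it MSC classification:} Primary 41A65; Secondary 41A46, 42C15, 46B28.

\section{Introduction}\label{I}

Throughout, $\Omega$ is a compact set in a Euclidean space and $\mu$ is a Borel
probability measure on it. We write $\|\cdot\|_p$ for the norm of
$L_p=L_p(\Omega,\mu)$, $\|\cdot\|_\infty$ for the norm of $\cC(\Omega)$, and
$p'=p/(p-1)$. All functions and Banach spaces are real.

{\bf Discretization and frames.} Points $\xi^1,\dots,\xi^m$ discretize the $L_p$
norm on an $n$-dimensional subspace $X_n\subset\cC(\Omega)$ if
\begin{equation}\label{I1}
\frac12\|f\|_p^p\le\frac1m\sum_{j=1}^m|f(\xi^j)|^p\le\frac32\|f\|_p^p,
\qquad f\in X_n.
\end{equation}
Assume the Nikol'skii inequality $\|f\|_\infty\le\sqrt{Kn}\|f\|_2$ on $X_n$, with
$K$ fixed. Dai, Kosov and Temlyakov \cite{DKT} obtained \eqref{I1} with $m$ of
order $n\log n$ for $p=1$ and $n\log n(\log\log n)^2$ for $1<p<2$. The optimal
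order is now known to be $n^{\max(1,p/2)}$ \cite{DK1,DK2}; see also \cite{RR,PT}
for weighted versions.

Section 5 of \cite{DKT} interprets \eqref{I1} as saying that the Dirichlet kernels
of $X_n$ at the points $\xi^j$ form a $p$-frame. A frame in a Hilbert space has a
dual frame, which recovers $f$ linearly and stably. For trigonometric polynomials
of a given degree, the de la Vall\'ee Poussin kernel does this in every $L_p$. We
ask whether such a formula is available in general.

{\bf The linear recovery problem.} How large must $m$ be for there to exist points
$\xi^j$, weights $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$, and functions
$h_j\in L_p$ such that
\begin{equation}\label{I2}
f=\sum_{j=1}^mf(\xi^j)h_j\quad(f\in X_n),\qquad
\Big\|\sum_{j=1}^m\alpha_jh_j\Big\|_p\le
H\Big(\sum_{j=1}^m\lambda_j|\alpha_j|^p\Big)^{1/p}\quad(\alpha\in\R^m)
\end{equation}
with a moderate constant $H$? The $h_j$ need not belong to $X_n$.

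{\bf Walsh functions.} Our examples live on the Cantor set
$\D=\{0,1\}^{\mathbb N}$ with its uniform measure. The Walsh functions are
$w_\ga(x)=(-1)^{\sum\ga_ix_i}$, where $\ga$ is a finitely supported $0$-$1$
sequence. A span of $n$ of them satisfies the Nikol'skii inequality with $K=1$.

Our first main result concerns arbitrary operators of finite rank.

\begin{Theorem}\label{MT1}
Let $2<p<\infty$. There is $c=c(p)>0$ such that for every sufficiently large $n$
some space $X_n$ spanned by $n$ Walsh functions has the following property. If a
linear operator $T:\cC(\D)\to L_p$, or $T:L_{p'}\to L_1$, satisfies $Tf=f$ for all
$f\in X_n$, then
\begin{equation}\label{I3}
\rank T\le\exp(n^c)\quad\Longrightarrow\quad\|T\|\ge n^c .
\end{equation}
Moreover, for every $\e\in(0,1)$ there are $p(\e)<\infty$ and $c(\e)>0$ such that
for $p\ge p(\e)$ and large $n$ one can choose $X_n$ so that
$\rank T\le\exp(n^{1-\e})$ implies $\|T\|\ge n^{c(\e)}$.
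\end{Theorem}

In particular, \eqref{I3} holds for operators acting on $L_p$ and for operators
acting on $L_{p'}$. For the linear recovery problem we obtain the following.

\begin{Theorem}\label{MT2}
Let $1<p<\infty$, $p\ne2$. There is $c=c(p)>0$ such that for every sufficiently
large $n$ some space $X_n$ spanned by $n$ Walsh functions has the following
property: if \eqref{I2} holds with $m\le\exp(n^c)$, then $H\ge n^c$.
\end{Theorem}

{\bf Recovery on function classes.} For $\bF\subset\cC(\Omega)$ the Kolmogorov
width in the uniform norm and the linear width in $L_p$ are
$$
d_n(\bF,L_\infty)=\inf_{\dim X\le n}\,\sup_{f\in\bF}\,\inf_{u\in X}\|f-u\|_\infty,
\qquad
d_m^{\rm lin}(\bF,L_p)=\inf_{\rank T\le m}\,\sup_{f\in\bF}\|f-Tf\|_p .
$$
Here $X$ is a subspace of $\cC(\Omega)$ and $T:\operatorname{span}\bF\to L_p$ is
linear. Let
$$
\varrho_m(\bF,L_p)=\inf_{\xi^1,\dots,\xi^m}\ \inf_{\Phi\ \rm linear}\
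\sup_{f\in\bF}\|f-\Phi(f(\xi^1),\dots,f(\xi^m))\|_p,
$$
and define $\varrho^o_m(\bF,L_p)$ in the same way with arbitrary maps
$\Phi:\R^m\to L_p$.

\begin{Theorem}\label{MT3}
Let $2<p<\infty$. Let $\omega:[1,\infty)\to(0,\infty)$ be nonincreasing, tend to
zero, and satisfy $\omega(t^2)\ge\kappa\,\omega(t)$ for some $\kappa\in(0,1)$.
There are positive $c,C,m_0$, depending only on $p$ and $\omega$, with the
following properties.

{\rm(i)} If $\bF\subset\cC(\Omega)$ and $d_n(\bF,L_\infty)\le\omega(n)$ for all
$n\ge1$, then for $m\ge m_0$
$$
\varrho^o_m(\bF,L_p)\le C\omega(m),\qquad \varrho_m(\bF,L_p)\le C\omega(\log m).
$$

{\rm(ii)} There is a compact $\bF\subset\cC(\D)$ with
$d_n(\bF,L_\infty)\le\omega(n)$ for all $n\ge1$ such that for $m\ge m_0$
$$
\varrho_m(\bF,L_p)\ge d^{\rm lin}_m(\bF,L_p)\ge c\,\omega(\log m).
$$
\end{Theorem}

The model case is $\omega(t)=(1+\log t)^{-\alpha}$, $\alpha>0$. Part (i) follows
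from known results. Part (ii) is new, and its proof needs the polynomial bound on
the norm and the stretched exponential bound on the rank at the same time.

\begin{Theorem}\label{MT4}
Let $Y$ be a Banach space that fails type $2-\e$ or fails cotype $2+\e$ for some
$\e\in(0,1)$. There is $c=c(Y)>0$ such that for every sufficiently large $n$ there
is an $n$-dimensional subspace $X_n\subset Y$ for which \eqref{I3} holds for every
operator $T:Y\to Y$ that is the identity on $X_n$.
\end{Theorem}

{\bf Comment 1.1.} Apart from the value of $c$, neither bound in \eqref{I3} can be
improved. The orthogonal projection onto a span of $n$ Walsh functions has norm at
most $n^{1/2-1/p}$ from $L_2$ to $L_p$. With $5^n$ nodes one can always achieve
norm $2$ on $\cC(\Omega)$; see Section \ref{W}. The assumption of Theorem
\ref{MT4} is also necessary. Without it, every $n$-dimensional subspace is the
range of a projection of norm $n^{o(1)}$ \cite{KRT}.

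{\bf Comment 1.2.} Temlyakov \cite{Te} proved that
$\varrho_{Cn}(\bF,L_2)\le Cd_n(\bF,L_\infty)$. For $p>2$ there are two known
substitutes. One can use nonlinear algorithms and polynomially many points (see
\cite{DT}), or linear algorithms with $Cn$ points and an extra factor
$n^{1/2-1/p}$ \cite{KPUU}. Theorem \ref{MT3} shows that no inequality
$\varrho_m(\bF,L_p)\le Cd_n(\bF,L_\infty)$ holds with $m$ polynomial in $n$.

{\bf Comment 1.3.} Bounded operators of finite rank that fix a given subspace are
the subject of the uniform approximation property of Pe\l czy\'nski and Rosenthal
\cite{PR}. In $L_1$ and $L_\infty$ the necessary rank is exponential \cite{FJS}.
Rank proportional to $n$ characterizes weak Hilbert spaces \cite{JP}. The closest
earlier work is that of Bourgain \cite{Bo}. For $L_p$, $1<p<\infty$, $p\ne2$, he
proved that polynomial rank is not enough, using Walsh multipliers, and that
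exponential rank is. He left the true growth open, including the translation
invariant case. Theorem \ref{MT1} shows that the growth is $\exp(n^{\Theta(1)})$,
even when the norm may be a small power of $n$, and that the exponent of $n$ tends
to $1$ as $p\to1$ or $p\to\infty$.

{\bf Comment 1.4.} All the lower bounds for $1<p<\infty$ come from a bilinear
representation of a weighted Dirichlet kernel, Theorem \ref{KT}. To construct it
we replace a large subspace of frequencies by a random smaller one, and iterate.
The main difficulty is to make the error $2^{-L}$ and to reduce the dimension from
$2^L$ to $O(L)$ with only $O(L)$ random bits. This is possible because our error
estimates survive when several steps share their random bits.

{\bf Comment 1.5.} Several ideas are borrowed. Comparing traces through a
telescoping sum goes back to Enflo \cite{En}, and the condition on type and cotype
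is that of Szankowski \cite{Sz}. Averages over finite rings and fields were used
for approximation properties of noncommutative $L_p$ spaces in \cite{LS,HX}.
Testing a square function on many directions is the method of Fefferman \cite{Fe}.
Lemma \ref{L1}(d) is a form of Herz's theorem that $A_p$ is an algebra \cite{He}.
Lemma \ref{Ltensor} is modelled on the Schwartz--Zippel lemma with multiplicities
\cite{DKSS}. The endpoint $q=\infty$ of Theorem \ref{KT}(a) corresponds to the
small-bias sets of \cite{NN}.

{\bf Comment 1.6.} We do not determine the best $c(p)$. In particular, we do not
know whether rank $\exp(cn)$ is necessary for a fixed $p$. We make no claim for
the trigonometric system, and Theorem \ref{MT3} does not cover power decay of the
widths.

Section \ref{L} contains lemmas on families of Dirichlet kernels, and Section
\ref{K} contains the main construction. Theorems \ref{MT1} and \ref{MT2} are proved
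in Section \ref{P}, Theorem \ref{MT3} in Section \ref{W}, and Theorem \ref{MT4} in
Section \ref{B}. The Appendix treats the classical case of spaces containing
$\ell_1^M$ uniformly.

\section{Lemmas on families of Dirichlet kernels}\label{L}

Fix $q\in(2,\infty)$. Let $\Ga$ be a finite-dimensional vector space over $\F_2$,
let $G$ be its dual, and put $w_\ga(x)=(-1)^{x(\ga)}$. The normalized Dirichlet
kernel of a subspace $V\subset\Ga$ is
$$
D_V(x)=\frac1{|V|}\sum_{\ga\in V}w_\ga(x)=\mathbf 1_{V^\perp}(x),\qquad x\in G.
$$
Thus $D_{V+W}=D_VD_W$ and $D_\Ga=\mathbf 1_{\{0\}}$. Families of subspaces are
indexed by a finite set $S$, whose elements we call seeds. All random objects are
defined on finite probability spaces.

\begin{Definition}\label{D1}
A function $e:S\times G\to\R$ is $\eta$-small if there are random functions
$f,g:S\times G\to\R$ such that for all $s\in S$ and $x,y\in G$
$$
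\frac{e(s,x+y)}{|S|}=\eta\,\E f(s,x)g(s,y),\qquad
\sum_{s\in S}f(s,x)^2\le1,\qquad
\E\Big(\sum_{s\in S}g(s,y)^2\Big)^{q'/2}\le1 .
$$
\end{Definition}

Rescaling $f$ shows that this property persists when $\eta$ is increased.

\begin{Lemma}\label{L1}
{\rm(a)} If each $e_i$ is $\eta_i$-small, then $\sum c_ie_i$ is
$\sum|c_i|\eta_i$-small.

{\rm(b)} If $e$ is $\eta$-small, then so is $e(s,x)D_{R_s}(x)$, for arbitrary
subspaces $R_s\subset\Ga$.

{\rm(c)} Let $S=S_1\times S_2$. If $e((s_1,\cdot),\cdot)$ is $\eta$-small on
$S_2\times G$ for each $s_1$, then $e$ is $\eta$-small.

{\rm(d)} If $e_i$ is $\eta_i$-small on $S_i\times G$, $i=1,2$, then
$e_1(s_1,x)e_2(s_2,x)$ is $\eta_1\eta_2$-small on $(S_1\times S_2)\times G$.

{\rm(e)} If $e$ is $\eta$-small and $\pi:G_1\to G$ is linear, then $e(s,\pi x)$
is $\eta$-small on $S\times G_1$.
\end{Lemma}

\begin{proof}
(a) Use the pair $(\operatorname{sign}(c_i)f_i,g_i)$ with probability proportional
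to $|c_i|\eta_i$.

(b) Choose $\ga_s$ uniformly in $R_s$, independently of $(f,g)$. Multiply $f(s,x)$
by $w_{\ga_s}(x)$ and $g(s,y)$ by $w_{\ga_s}(y)$. Absolute values do not change,
and $\E w_{\ga_s}(x)w_{\ga_s}(y)=D_{R_s}(x+y)$.

(c) Choose $s_1$ uniformly, take the pair that corresponds to it on
$\{s_1\}\times S_2$, and extend both functions by zero.

(d) Take the two pairs independent, and put $f=f_1(s_1,x)f_2(s_2,x)$ and
$g=g_1(s_1,y)g_2(s_2,y)$. All sums and expectations in Definition \ref{D1} factor.

(e) Compose $f$ and $g$ with $\pi$.
\end{proof}

For two families of subspaces we write $V_s\prec_\eta W_s$ if $V_s\subset W_s$ for
all $s$ and the function $D_{V_s}(x)-D_{W_s}(x)$ is $\eta$-small.

\begin{Lemma}\label{L2}
{\rm(i)} If $U_s\prec_{\eta_1}V_s\prec_{\eta_2}W_s$, then
$U_s\prec_{\eta_1+\eta_2}W_s$.

{\rm(ii)} If $V_s\prec_{\eta_1}W_s$ and $V'_s\prec_{\eta_2}W'_s$, with the same
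seeds, then $V_s+V'_s\prec_{\eta_1+\eta_2}W_s+W'_s$.

{\rm(iii)} A relation $\prec_\eta$ holds on $S_1\times S_2$ if it holds on $S_2$
for each fixed $s_1\in S_1$.

{\rm(iv)} Let $W$ be a fixed subspace and let $V^i_{s_i}\prec_{\eta_i}W$ on $S_i$,
$i=1,\dots,r$. Then $\sum_iV^i_{s_i}\prec_{\eta_1\cdots\eta_r}W$ on
$S_1\times\dots\times S_r$.

{\rm(v)} If $V_s\prec_\eta W_s$ and $\iota:\Ga\to\Ga_1$ is linear, then
$\iota V_s\prec_\eta\iota W_s$.
\end{Lemma}

\begin{proof}
Parts (i) and (iii) follow from Lemma \ref{L1}(a) and (c). For (ii), apply Lemma
\ref{L1}(a),(b) to
$$
D_{V+V'}-D_{W+W'}=(D_V-D_W)D_{V'}+(D_{V'}-D_{W'})D_W .
$$
For (iv), apply Lemma \ref{L1}(d) to $D_{\sum V^i}-D_W=\prod_i(D_{V^i}-D_W)$. This
identity is checked separately on and off $W^\perp$. Part (v) follows from Lemma
\ref{L1}(e), since $D_{\iota V}(x)=D_V(\iota^*x)$.
\end{proof}

The next lemma is the only analytic input. Let $\F$ be the field with $Q=2^\tau$
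elements. Tensor products are taken over $\F$, and vector spaces over $\F$ are
also regarded as spaces over $\F_2$.

\begin{Lemma}\label{L3}
Let $U_s$, $s\in S$, be $\F$-subspaces of $\F^k$, and let $\delta>0$. Suppose that
every nonzero vector of $\F^k$ lies in $U_s^\perp$ for at most $\delta|S|$ seeds.
Put $k'=1$ if all $U_s$ are hyperplanes, and $k'=k+2$ otherwise. Then for every
$b\ge1$
$$
U_s\otimes\F^b\prec_\eta\F^k\otimes\F^b,\qquad\eta=2\,\delta^{1/2}Q^{kk'/q}.
$$
\end{Lemma}

\begin{proof}
Identify $\Ga=\F^k\otimes\F^b$ and its dual with the space of $k\times b$ matrices
by the pairing $\operatorname{Tr}_{\F/\F_2}\sum\ga_{ij}x_{ij}$. The annihilator of
$V_s=U_s\otimes\F^b$ consists of the matrices with all columns in $U_s^\perp$.

Let $R$ be a uniformly distributed $b\times k'$ matrix. The columns of $xR$ are
independent and uniform in the column space of $x$, so the law of $\rank(xR)$
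depends only on $\rank x$. Let $d=\max_s\dim U_s^\perp$. We claim that there are
$c_0=0,c_1,\dots,c_d\in[-2,2]$ with
\begin{equation}\label{cj}
\E\,c_{\rank(xR)}=1\qquad\text{whenever }1\le\rank x\le d .
\end{equation}
For hyperplanes take $c_1=Q/(Q-1)$. Otherwise let $P_{ji}$, $1\le i,j\le d$, be
the probability that a uniform $j\times k'$ matrix has rank $i$. Then
$P_{jj}\ge1-\sum_{i=0}^{j-1}Q^{i-k'}\ge3/4$. Hence $I-P$ has norm at most $1/2$ on
$\ell_\infty^d$, and the solution of $Pc=(1,\dots,1)^T$ satisfies the claim.

For a $k\times k'$ matrix $z$, put $e(s,z)=c_{\rank z}$ if all columns of $z$ lie
in $U_s^\perp$, and $e(s,z)=0$ otherwise. By \eqref{cj},
$$
D_{V_s}(x)-D_\Ga(x)=D_{V_s}(x)\,\E\,e(s,xR).
$$
By Lemma \ref{L1}(e),(a),(b), it remains to show that $e$ is $\eta$-small. We have
$\sum_se(s,z)^2\le4\delta|S|$ for all $z$. Let $\zeta$ be a uniform $k\times k'$
matrix, and put
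$$
f(s,z)=\frac{e(s,z+\zeta)}{2\sqrt{\delta|S|}},\qquad
g(s,z')=\frac{Q^{kk'/q'}}{\sqrt{|S|}}\,\mathbf 1_{\{z'=\zeta\}} .
$$
These functions satisfy the two inequalities of Definition \ref{D1}, and
$\E f(s,z)g(s,z')=e(s,z+z')/(\eta|S|)$.
\end{proof}

\section{A bilinear representation of a weighted Dirichlet kernel}\label{K}

We call a triple $(A,n,\eta)$ {\it $q$-admissible} if there are a probability
measure $\nu$ on $\F_2^A$, supported on at most $n$ points, and random functions
$\varphi,\psi$ on $\F_2^A$ such that for all $x,y\in\F_2^A$
\begin{equation}\label{K1}
\sum_\ga\nu(\ga)w_\ga(x)w_\ga(y)-\mathbf 1_{\{x=y\}}=\eta\,\E\varphi(x)\psi(y),
\qquad|\varphi(x)|\le1,\qquad\E|\psi(y)|^{q'}\le1 .
\end{equation}

\begin{Theorem}\label{KT}
{\rm(a)} For every $q\in(2,\infty)$ there is an integer $C_1=C_1(q)\ge1$ such that
$(A,2^{C_1L},2^{-L})$ is $q$-admissible for all integers $L\ge1$ and $1\le A\le2^L$.

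{\rm(b)} For every $\e\in(0,1)$ there are $q\in(2,\infty)$ and $c>0$ such that for
every large $n$ some triple $(A,n,n^{-c})$ with $A\ge n^{1-\e}$ is $q$-admissible.
\end{Theorem}

The proof occupies the rest of this section. Write $\cR(A,B;\sigma,\eta)$ for the
following statement: every $\F_2$-space $W$ with $\dim W\le A$ has subspaces $V_s$,
$s\in\{0,1\}^\sigma$, with $\dim V_s\le B$ and $V_s\prec_\eta W$. By Lemma
\ref{L2}(v), the ambient space containing $W$ is irrelevant. The statement persists
if $A$ is decreased or if $B$, $\sigma$, $\eta$ are increased. By Lemma
\ref{L2}(iii),(i),
\begin{equation}\label{comp}
\cR(A,B;\sigma_1,\eta_1)\ \text{ and }\ \cR(B,B';\sigma_2,\eta_2)
\quad\Longrightarrow\quad\cR(A,B';\sigma_1+\sigma_2,\eta_1+\eta_2).
\end{equation}

{\bf Step 1. Tensor powers.}

\begin{Lemma}\label{Ltensor}
In Lemma \ref{L3}, suppose that $|S|=2^\sigma$, that $\dim_\F U_s=\rho k$ for all
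$s$, and that $\eta\le1$. Let $1\le r\le J$ be integers, and let $\beta$ be the
probability that a binomial variable with parameters $J$ and $1-\rho$ is at most
$r$. Then $\cR(A,2\beta A;J\sigma,2^J\eta^r)$ holds for every $A\ge\tau k^J$.
\end{Lemma}

\begin{proof}
Choose $b$ so that the $\F_2$-dimension of $\Ga=(\F^k)^{\otimes J}\otimes\F^b$ lies
in $[A,2A]$. This space maps onto any $W$ with $\dim W\le A$, so by Lemma
\ref{L2}(v) it suffices to treat $\Ga$. The seed is $(s_1,\dots,s_J)\in S^J$. For
$I\subset\{1,\dots,J\}$, let $\Ga_I$ be obtained from $\Ga$ by replacing the $i$th
factor $\F^k$ with $U_{s_i}$ for every $i\notin I$. Put $B_j=\sum_{|I|=j}\Ga_I$, so
that $B_J=\Ga$.

Let $|I|=j\ge1$ and fix the seeds $s_i$, $i\notin I$. Then $\Ga_I$ is fixed. For
$i\in I$ the space $\Ga_{I\setminus\{i\}}$ depends only on $s_i$, and
$\Ga_{I\setminus\{i\}}\prec_\eta\Ga_I$ by Lemma \ref{L3}. Lemma \ref{L2}(iv),(iii)
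gives
$$
\sum_{i\in I}\Ga_{I\setminus\{i\}}\prec_{\eta^j}\Ga_I\qquad\text{on }S^J.
$$
Adding these relations by Lemma \ref{L2}(ii), we get $B_{j-1}\prec B_j$ with error
$\binom Jj\eta^j$. Hence $B_r\prec\Ga$ with error $2^J\eta^r$.

In the $i$th factor, extend a basis of $U_{s_i}$ to a basis of $\F^k$. Then $B_r$
is spanned by the basis tensors in which at most $r$ factors are among the added
vectors. Thus $\dim B_r=\beta\dim\Ga$.
\end{proof}

\begin{Corollary}\label{C1}
There is an integer $a=a(q)\ge1$ such that $\cR(A,2^{-\ell}A;ah,2^{-h})$ holds for
all integers $1\le\ell\le h$ and all $A\ge2^{a\ell}h$.
\end{Corollary}

\begin{proof}
Fix $k$ with $k(1/2-1/q)\ge5/2$. This is where $q>2$ is used. Take the hyperplanes
$U_s=(1,s)^\perp$, $s\in\F^{k-1}$. The lines $U_s^\perp$ are distinct, so
$\delta=Q^{1-k}$ and $\eta=2Q^{1/2-k(1/2-1/q)}\le2^{-\tau}$. Apply Lemma
\ref{Ltensor} with
$$
r=6\ell,\qquad J=2kr,\qquad\tau=2k+\lceil h/\ell\rceil .
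$$
The binomial variable has mean $2r$, so Chernoff's inequality gives
$2\beta\le2e^{-r/4}\le2^{-\ell}$. The error is at most $2^{J-\tau r}\le2^{-h}$. The
seed length is $J(k-1)\tau\le12k^2(2k+2)h$, and
$\tau k^J\le(2k+1)k^{12k\ell}h$. It remains to take $a$ large in terms of $k$.
\end{proof}

Corollary \ref{C1} takes the dimension from $2^L$ to $2^{(1-c)L}$ with $O(L)$ bits
and error $2^{-L}$. Repeating it by \eqref{comp} down to dimension $O(L)$ would
cost about $L\log L$ bits. The next two steps avoid this loss.

{\bf Step 2. A common pool of seeds.}

\begin{Lemma}\label{Ltree}
Suppose that $\cR(A,2^{-\ell}A;\sigma,\eta)$ holds for all $A\ge A_0$, where
$\ell\ge1$ and $\eta\le1$. Then for all integers $1\le u\le t$
$$
\cR\big(2^{t\ell}A_0,\ 2^{t^2}A_0;\ (t+u)\sigma,\ 2^{t^2}\eta^u\big).
$$
\end{Lemma}

\begin{proof}
The seed is $(s_1,\dots,s_{t+u})$ with $s_i\in\{0,1\}^\sigma$. For each sequence
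$\bi$ of $j\le t$ distinct indices we define a subspace $V_\bi$. It has dimension
at most $2^{(t-j)\ell}A_0$ and depends only on the $s_i$ with $i\in\bi$. Put
$V_\emptyset=W$. If $j<t$, then for each value of $V_\bi$ fix a family of its
subspaces given by the assumption with $A=2^{(t-j)\ell}A_0$. For $i\notin\bi$, let
$V_{\bi,i}$ be the member of this family with index $s_i$.

At least $u$ indices are not in $\bi$. Fixing the seeds in $\bi$ and using Lemma
\ref{L2}(iv),(iii), we get $\sum_{i\notin\bi}V_{\bi,i}\prec_{\eta^u}V_\bi$. Add
these relations over all sequences of length $j$ by Lemma \ref{L2}(ii), and chain
the results for $j=0,\dots,t-1$. There are at most $(2t)^t\le2^{t^2}$ sequences of
length less than $t$, and at most as many of length $t$. So the family
$\sum_{|\bi|=t}V_\bi$ has the required error and dimension.
\end{proof}

Applying Lemma \ref{Ltree} with $u=t$ to Corollary \ref{C1} with $\ell=h=t^2$, we
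obtain
\begin{equation}\label{S2}
\cR\big(2^{t^3},\ 2^{(a+1)t^2}t^2;\ 2at^3,\ 2^{t^2-t^3}\big).
\end{equation}

{\bf Step 3. Exchanging seeds.} We now take two independent copies of a family and
reduce each of them with the seed of the other.

\begin{Lemma}\label{Lcross}
If $\cR(A,B;\sigma,\eta)$ and $\cR(B,B';\sigma,\eta')$ hold, then so does
$\cR(A,2B';2\sigma,\eta^2+2\eta')$.
\end{Lemma}

\begin{proof}
Let $V_s\prec_\eta W$ with $\dim V_s\le B$. For each $s$ choose a family
$V_{s,s'}\prec_{\eta'}V_s$, indexed by $s'\in\{0,1\}^\sigma$, with
$\dim V_{s,s'}\le B'$. By Lemma \ref{L2}(iii), both $V_{s,s'}\prec_{\eta'}V_s$ and
$V_{s',s}\prec_{\eta'}V_{s'}$ hold on the set of pairs $(s,s')$. By parts (ii) and
(iv) of the same lemma,
$$
V_{s,s'}+V_{s',s}\ \prec_{2\eta'}\ V_s+V_{s'}\ \prec_{\eta^2}\ W .
$$
Part (i) completes the proof.
\end{proof}

Let $t=2^R$ with an integer $R\ge1$, and let $v=3a+4$. For $0\le i\le R$ put
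$$
\ell_i=4^{-i}t^2,\qquad h_i=2^it^2,\qquad B_i=2^{(a+1)\ell_i}vh_i,\qquad
\sigma_i=2av^2h_i .
$$
We prove by induction on $i$ that
\begin{equation}\label{S3}
\cR(B_0,B_i;\sigma_i,2^{-h_i-1}).
\end{equation}
For $i=0$ take $V_s=W$. Let $i<R$, and apply Corollary \ref{C1} $v$ times in
succession, with $\ell=\ell_{i+1}$ and $h=vh_{i+1}$. By \eqref{comp} this reduces
the dimension
$$
\text{from}\quad2^{(a+v)\ell_{i+1}}vh_{i+1}=2B_i\quad\text{to}\quad
2^{a\ell_{i+1}}vh_{i+1}\le B_{i+1}/2 .
$$
The seed length is $av^2h_{i+1}=\sigma_i$. The error is
$v2^{-2vh_i}\le2^{-2h_i-3}$, because $v\ge7$. Lemma \ref{Lcross} now gives
\eqref{S3} for $i+1$, since $2\sigma_i=\sigma_{i+1}$ and
$2^{-2h_i-2}+2\cdot2^{-2h_i-3}=2^{-h_{i+1}-1}$.

We have $\ell_R=1$ and $h_R=t^3$. Composing \eqref{S2} with \eqref{S3} for $i=R$
gives $\cR(2^{t^3},Ct^3;Ct^3,2^{1-t^3/2})$ with $C=C(q)$. Given $L\ge1$, take the
least $t=2^R$ with $t^3\ge2L+2$. Then $t^3\le32L$. So there is an integer
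$C_0=C_0(q)$ such that
\begin{equation}\label{main}
\cR(2^L,\ C_0L;\ C_0L,\ 2^{-L})\qquad\text{for all integers }L\ge1 .
\end{equation}

{\bf Step 4. Proof of part (a).} We show that, for an integer $A$,
\begin{equation}\label{scal}
\cR(A,B;\sigma,\eta)\quad\Longrightarrow\quad
(A,2^{\sigma+B},2\eta)\ \text{is $q$-admissible}.
\end{equation}
Let $V_s\prec_\eta\F_2^A$, and let $f,g$ be as in Definition \ref{D1}. Let $\nu$
be the average of the uniform measures on the spaces $V_s$. Its support has at most
$2^{\sigma+B}$ points, and the left side of the identity in \eqref{K1} equals
$\eta\,\E\sum_sf(s,x)g(s,y)$.

Let $\va=(\va_s)$ be independent random signs, independent of $(f,g)$. By
Khintchine's inequality, $\|\alpha\|_{\ell_2}\le2\,\E|\sum\alpha_s\va_s|$. So by
the Hahn--Banach theorem, for each $z\in\R^S$ with $\|z\|_{\ell_2}\le1$ there is a
function $\Phi_z(\va)$ with $|\Phi_z|\le1$ and $\E\,\Phi_z(\va)\va_s=z_s/2$. Put
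$$
\varphi(x)=\Phi_{f(\cdot,x)}(\va),\qquad\psi(y)=\sum_s\va_sg(s,y).
$$
Then $2\,\E\varphi(x)\psi(y)=\E\sum_sf(s,x)g(s,y)$. Since $q'<2$, we also have
$\E|\psi(y)|^{q'}\le\E(\sum_sg(s,y)^2)^{q'/2}\le1$. This proves \eqref{scal}.
Part (a) follows from \eqref{main} with $L+1$ in place of $L$, with $C_1=4C_0$.

{\bf Step 5. Proof of part (b).} Fix an integer $N\ge3$ so large that
$$
\chi:=\frac{(N+1)^2}{N(N-2)}+\frac1N<\frac1{1-\e}.
$$
Constants in this step depend only on $N$. Put $\theta=2N+6$, $k=2^{N\theta}$ and
$Q=2^{(N+1)\theta}$. For $s\in\F$, let $U_s$ be the line spanned by
$(1,s,\dots,s^{k-1})$. A nonzero polynomial of degree less than $k$ has fewer than
$k$ roots, so Lemma \ref{L3} applies with $\delta=k/Q=2^{-\theta}$. Choose $q>2$
with $Q^{k(k+2)/q}\le2$. Then $\eta\le2^{-N-1}$.

Apply Lemma \ref{Ltensor} with $J=Nr$. Here $\rho=1/k$, so
$\beta\le2^Jk^{-(J-r)}$. We get $\cR(A,2^{-\ell}A;\sigma,2^{-r})$ for all
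$A\ge2^{Cr}$, where
$$
\ell=N(N-2)\theta r,\qquad\sigma=N(N+1)\theta r .
$$
Next apply Lemma \ref{Ltree} with $t=Nu$ and $r=t^2$. This gives
$$
\cR\big(2^{t\ell},\ 2^{(C+1)t^2};\ (1+1/N)t\sigma,\ 2^{t^2-t^3/N}\big).
$$
For large $t$ we may compose this with \eqref{main} for
$L=\lfloor t^3/(2C_0)\rfloor$. The resulting error is at most $2^{-ct^3}$. The seed
length and the final dimension add up to at most
$(1+1/N)t\sigma+t^3\le\chi t\ell$. By \eqref{scal}, the triple
$(2^{t\ell},2^{\chi t\ell},2^{1-ct^3})$ is $q$-admissible.

Given $n$, take the largest multiple $t$ of $N$ with $2^{\chi t\ell}\le n$. Since
$t\ell$ is a constant multiple of $t^3$, we have $2^{t\ell}=n^{1/\chi-o(1)}$, and
the error is at most a negative power of $n$. This proves Theorem \ref{KT}. \qed

\section{Operators and frames: proofs of Theorems \ref{MT1} and \ref{MT2}}\label{P}

Let $\cS_A$ be the space of functions on $\D$ that depend only on the first $A$
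coordinates. We identify them with functions on $\F_2^A$ and put $M=2^A$. The
conditional expectation $P_A$ onto $\cS_A$ is a contraction in every $L_p$.

Let $(A,n,\eta)$ be $q$-admissible, and let $R$ be a linear operator on $\cS_A$.
Multiply the identity in \eqref{K1} by
$\<R\mathbf 1_{\{x\}},\mathbf 1_{\{y\}}\>$, where $\<\cdot,\cdot\>$ is the inner
product of $L_2(\D)$, and sum over $x$ and $y$. This gives
\begin{equation}\label{P1}
\sum_\ga\nu(\ga)\<Rw_\ga,w_\ga\>-\frac{\tr R}M
=\eta\,\E\<R\varphi,\psi\>=\eta\,\E\<R\psi,\varphi\>.
\end{equation}
The second equality holds because the kernel in \eqref{K1} is symmetric. Note that
$\|\varphi\|_\infty\le1$ and $\E\|\psi\|_{q'}\le1$. An operator of rank at most $m$
has at most $m$ nonzero eigenvalues, so in that case
\begin{equation}\label{P2}
|\tr R|\le m\min\big(\|R\|_{\infty\to\infty},\|R\|_{1\to1}\big)
\le mM^{1/p}\min\big(\|R\|_{\infty\to p},\|R\|_{p'\to1}\big)
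\end{equation}
for every $1<p<\infty$.

\begin{proof}[Proof of Theorem \ref{MT1}]
Let $(A,n,\eta)$ be $q$-admissible for some $q\le p$. Let $X_n$ be spanned by $n$
Walsh functions that include all $w_\ga$ with $\nu(\ga)>0$. Suppose that $T$ fixes
$X_n$ and has rank $m$, and put $R=P_AT|_{\cS_A}$. The sum in \eqref{P1} equals
$1$. For either kind of operator, one of the two expressions on the right of
\eqref{P1} is at most $\eta\|T\|$. By \eqref{P2},
\begin{equation}\label{P3}
1\le\|T\|\big(\eta+m2^{-A/2}\big).
\end{equation}

Use Theorem \ref{KT}(a) with $q=p$ and
\begin{equation}\label{P4}
L=\lfloor C_1^{-1}\log_2n\rfloor,\qquad A=2^L,\qquad\eta=2^{-L},\qquad
c=\frac1{2C_1}.
\end{equation}
Then $A\ge n^{2c}/2$. If $m\le\exp(n^c)$ and $n$ is large, then
$m2^{-A/2}\le\eta$, and \eqref{P3} gives $\|T\|\ge A/2\ge n^c$.

For the last assertion, use Theorem \ref{KT}(b) with $\e/2$ in place of $\e$, and
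put $p(\e)=q$. If $m\le\exp(n^{1-\e})$ and $n$ is large, then again
$m2^{-A/2}\le\eta$, and \eqref{P3} gives $\|T\|\ge1/(2\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MT2}]
Put $Tf=\sum_jf(\xi^j)h_j$. By \eqref{I2}, $T$ fixes $X_n$, has rank at most $m$,
and has norm at most $H$ from $\cC(\D)$ to $L_p$. For $p>2$ the result therefore
follows from Theorem \ref{MT1}.

Let $1<p<2$. Take $q=p'$, the parameters \eqref{P4}, and $X_n$ and $R$ as above.
The bound on $\psi$ in \eqref{K1} holds at every point, so
$$
\E\|R\psi\|_p\le H\Big(\sum_j\lambda_j\,\E|\psi(\xi^j)|^p\Big)^{1/p}\le H .
$$
Now \eqref{P1} and \eqref{P2} give $1\le H(\eta+m2^{-A/q})$, and we conclude as
before.
\end{proof}

\section{Recovery and widths: proof of Theorem \ref{MT3}}\label{W}

The assumption on $\omega$ implies that $\omega(t^b)\ge c\,\omega(t)$ for every
fixed $b\ge1$, with $c=c(b,\kappa)>0$.

{\bf Proof of (i).} Both arguments are standard; see \cite{DT,KKT}. Let
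$X\subset\cC(\Omega)$ have dimension at most $n$. For $f\in\cC(\Omega)$, let
$u^*\in X$ be a best uniform approximation, and put $\Delta=\|f-u^*\|_\infty$.

Apply \cite[Corollary 1.2]{DK2} to the span of $X$ and the constants. For
$m\ge C(p)(n+1)^{p/2}$ it gives $m$ points and weights $\lambda_j\ge0$ such that
$\frac12\|u\|_p^p\le\sum\lambda_j|u(\xi^j)|^p\le\frac32\|u\|_p^p$ on this span. In
particular, $\sum\lambda_j\le3/2$. Let $u_f\in X$ minimize
$\sum\lambda_j|f(\xi^j)-u(\xi^j)|^p$. Then $\|u_f-u^*\|_p\le2\cdot3^{1/p}\Delta$,
so $\|f-u_f\|_p\le5\Delta$. For large $m$ we may take $n=\lceil m^{1/p}\rceil$.
Hence $\varrho^o_m(\bF,L_p)\le5\omega(n)\le C\omega(m)$.

For the linear bound, take a $\frac12$-net of at most $5^n$ functions in the unit
sphere of $(X,\|\cdot\|_\infty)$. For each of them choose a point $\xi^j$ where it
attains its norm. Then $\|u\|_\infty\le2\max_j|u(\xi^j)|$ on $X$. So every
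evaluation functional $\delta_x\in X^*$ lies in the convex hull of the functionals
$\pm2\delta_{\xi^j}$. Barycentric coordinates in a triangulation of this polytope
give continuous functions $h_j$ with $\sum|h_j|\le2$ and $u=\sum u(\xi^j)h_j$ on
$X$. Thus $\|f-\sum f(\xi^j)h_j\|_\infty\le3\Delta$. Taking
$n=\lfloor\log_5m\rfloor$, we get $\varrho_m(\bF,L_p)\le C\omega(\log m)$.

{\bf Proof of (ii).} Fix an integer $b\ge1$ with $2^{-b}\le\kappa$. For $j\ge1$,
apply Theorem \ref{KT}(a) with $q=p$, $L=bj$ and $A=A_j:=2^j$. The support
$\Lambda_j$ of the resulting measure has at most $n_j:=2^{C_1bj}$ points. Put
$r_j=\kappa\,\omega(2)\,\omega(4n_j)/\omega(1)$ and
$$
\bF=\{0\}\cup\bigcup_{j\ge1}\Big(\{r_jw_\ga:\ga\in\Lambda_j\}\cup
\{r_j2^{-bj}u:\ u\in\cS_{A_j},\ \|u\|_\infty\le1\}\Big).
$$
This set is compact because $r_j\to0$.

Given $n$, let $X$ be spanned by the spaces $\cS_{A_j}$ with $2^{A_j}\le n/2$ and
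by the functions $w_\ga$, $\ga\in\Lambda_j$, with $n_j\le n/4$. Then $\dim X\le n$.
If $r_jw_\ga\notin X$, then $4n_j>n$, and its norm is $r_j\le\omega(n)$. If
$r_j2^{-bj}u\notin X$, then $2^{A_j+1}>n$, and its norm is at most
$$
\kappa^{j+1}\omega(2)\le\omega\big(2^{2^{j+1}}\big)\le\omega(n).
$$
Hence $d_n(\bF,L_\infty)\le\omega(n)$.

Now let $\rank T\le m$, and suppose that $\|f-Tf\|_p\le r_j/4$ for all $f\in\bF$.
Put $T_j=P_{A_j}T|_{\cS_{A_j}}$ and $R=I-T_j$. Then $\|Rw_\ga\|_p\le1/4$ for
$\ga\in\Lambda_j$, and $\|R\|_{\infty\to p}\le2^{bj}/4$. By \eqref{P1},
$|\tr R|\le M/2$, where $M=2^{A_j}$. So $\tr T_j\ge M/2$. Since
$\|T_j\|_{\infty\to p}\le2^{bj}$, inequality \eqref{P2} yields
$m\ge2^{A_j/2-bj-1}$.

Take the least $j$ for which this inequality fails. Then
$d^{\rm lin}_m(\bF,L_p)\ge r_j/4$. For large $m$ we have $2^j\le C\log m$, so
$4n_j\le(\log m)^{C'}$ and $r_j\ge c\,\omega(\log m)$. \qed

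\section{General Banach spaces: proof of Theorem \ref{MT4}}\label{B}

The assumption forces $Y$ to be infinite-dimensional. For such a space $Z$, let
$p(Z)\in[1,2]$ be the supremum of its types. We use two known theorems.

\begin{itemize}
\item (Maurey and Pisier \cite{MP}.) For $p=p(Z)$ and every $M$ there are
$z_1,\dots,z_M\in Z$ such that
$\|\alpha\|_{\ell_p}\le\|\sum\alpha_iz_i\|\le2\|\alpha\|_{\ell_p}$ for all
$\alpha\in\R^M$.
\item (Pisier \cite{Pi}.) If $p(Y)>1$, then $p(Y^*)>1$, and the Rademacher
projections on $L_2(\{\pm1\}^M;Y)$ and $L_2(\{\pm1\}^M;Y^*)$ have norm at most a
constant $K_Y$ independent of $M$.
\end{itemize}
By Auerbach's lemma, an operator $T$ of rank $m$ on $Y$ can be written as
\begin{equation}\label{Au}
T=\sum_{i=1}^my_i^*\otimes y_i,\qquad\|y_i\|=1,\quad\|y_i^*\|\le\|T\|.
\end{equation}

The case $p(Y)=1$ is treated in the Appendix, so let $p(Y)>1$. If $Y^*$ has type
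$s$, then $Y$ has cotype $s'$. Hence one of the spaces $Y$, $Y^*$, call it $Z$, has
$p:=p(Z)\in(1,2)$. Let $Z'$ be the other one. Take $q=p'$, the parameters
\eqref{P4}, and $M=2^A$. Choose vectors $z_x\in Z$, $x\in\F_2^A$, by the theorem of
Maurey and Pisier.

For each choice of signs $\va=(\va_x)$, pick $z'(\va)\in Z'$ with
$\|z'(\va)\|\le2$ and $\<\sum_x\va_xz_x,z'(\va)\>=M^{1/p}$. Put
$z'_x=\E\,\va_xz'(\va)$. Then
\begin{equation}\label{B1}
\sum_x\<z_x,z'_x\>=M^{1/p},\qquad
\Big(\E\Big\|\sum_x\va_xz'_x\Big\|^2\Big)^{1/2}\le2K_Y .
\end{equation}
For a function $u$ on $\F_2^A$ put
$$
Uu=M^{-1/p}\sum_x\va_xu(x)z_x,\qquad U'u=\sum_x\va_xu(x)z'_x .
$$
We have $\|U\psi\|\le2\|\psi\|_p$ for every $\va$. By the contraction principle,
the average of $\|U'\varphi\|$ over $\va$ is at most $2K_Y$. So we can fix $\va$
such that $\E\|U\psi\|\|U'\varphi\|\le4K_Y$, where the expectation is over
$(\varphi,\psi)$.

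One of the maps $U$, $U'$ takes values in $Y$. Let $X_n$ be an $n$-dimensional
subspace that contains the images under this map of all $w_\ga$ with $\nu(\ga)>0$.
For an operator $R$ on $Y$, write $[z,z']_R=\<Rz,z'\>$ if $Z=Y$, and
$[z,z']_R=\<z,Rz'\>$ if $Z=Y^*$. Multiplying \eqref{K1} by
$M^{-1/p}\va_x\va_y[z_y,z'_x]_R$ and summing, we get
$$
\sum_\ga\nu(\ga)[Uw_\ga,U'w_\ga]_R-M^{-1/p}\sum_x[z_x,z'_x]_R
=\eta\,\E[U\psi,U'\varphi]_R .
$$
Let $T$ fix $X_n$ and have rank $m$, and take $R=I-T$. The first sum vanishes, and
$\|R\|\le2\|T\|$. By \eqref{B1},
$$
1\le8K_Y\eta\|T\|+M^{-1/p}\Big|\sum_x[z_x,z'_x]_T\Big|.
$$

Let $\alpha$ and $\alpha'$ be functionals of norm at most $1$ on $Z$ and $Z'$. The
vector $(\alpha(z_x))_x$ has $\ell_q$ norm at most $2$, and hence $\ell_2$ norm at
most $2M^{1/p-1/2}$. By \eqref{B1}, the vector $(\alpha'(z'_x))_x$ has $\ell_2$
norm at most $2K_Y$. So \eqref{Au} and the Cauchy--Schwarz inequality bound the
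last term by $4K_Ym\|T\|M^{-1/2}$. We obtain
$$
1\le8K_Y\|T\|\big(\eta+m2^{-A/2}\big),
$$
and the proof ends as that of Theorem \ref{MT1}. \qed

\section{Appendix. The case $p(Y)=1$}

This is a classical argument with Riesz products; compare \cite{Me,FJS}. Since
$p(Y)=1$, there is a linear map $U:L_1(\{\pm1\}^n)\to Y$ with
$\|u\|_1\le\|Uu\|\le2\|u\|_1$. Let $X_n$ be the image of the span of the coordinate
functions. Let $T$ fix $X_n$ and have rank $m$, and put $d=\lceil\log_2m\rceil+1$.

By Bernstein's inequality, $|P'(0)|\le2d\max_{|t|\le1/2}|P(t)|$ for polynomials of
degree at most $d$. So there is a signed measure $\vartheta$ on $[-1/2,1/2]$, of
total variation at most $2d$, with $\int P\,d\vartheta=P'(0)$ for these
polynomials. For $y\in\{\pm1\}^n$ write
$$
R_y(x):=\int\prod_{i=1}^n(1+tx_iy_i)\,d\vartheta(t)=\sum_{i=1}^nx_iy_i+W_y(x).
$$
Then $\|R_y\|_1\le2d$, and $W_y(x)=\sum_{|I|>d}c_I\prod_{i\in I}x_iy_i$ with
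$|c_I|\le2d2^{-d}$. For $y^*\in Y^*$, the functional $y^*\circ U$ is given by a
function bounded by $2\|y^*\|$. Parseval's identity therefore gives
$\E_y|y^*(UW_y)|\le4d2^{-d}\|y^*\|$. By Khintchine's inequality and \eqref{Au},
$$
\frac{\sqrt n}2\le\E_y\|TU(R_y-W_y)\|\le4d\|T\|+4d\,m2^{-d}\|T\|\le8d\|T\| .
$$
For large $n$ this implies \eqref{I3} with $c=1/5$. \qed

\end{document}
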